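# Tight Bounds for Computing Interventional Distributions in Binary Latent Variable Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable causal effect in a binary latent variable model can be computed from the model's Möbius parameters by the EID algorithm of Shpitser, Richardson and Robins, in time exponential in the binary width of a mixed graph. We determine how far this can be improved for a single outcome, for every directed structure, in the worst case over confounding. The answer is a quantity $\kappa$ that depends only on the directed edges, which we call spider width. For districts of bounded size we give an algorithm exponential in $\kappa$, and prove a matching lower bound on every directed structure under the non-uniform exponential time hypothesis. The improvement can be exponential: on a causal chain with randomly paired confounding, EID takes exponential time under every elimination order, while linearly many arithmetic operations suffice. With three states per variable, no directed structure admits a subexponential algorithm.

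## 1 Introduction

An investigator often knows which observed variables affect one another, but knows much less about their hidden common causes. In an acyclic directed mixed graph (ADMG), the first kind of information is carried by directed edges and the second by bidirected edges. It is natural to ask which directed structures keep causal effects easy to compute wherever the bidirected edges turn out to lie.

Shpitser, Richardson and Robins [14] represent a binary model by Möbius parameters, or $q$ parameters, whose theory is developed in [5]. Their algorithm **EID** computes an identifiable effect by eliminating variables one at a time. Its cost is exponential in *binary width*, which they propose as the analogue of treewidth for mixed graphs.

In ordinary inference, unbounded treewidth is known to force hardness under suitable assumptions [2], [9], [11]. Those results concern undirected models or allow the number of states to grow, so they do not settle the cost of one binary outcome with no evidence. Known ways around treewidth in causal inference exploit deterministic mechanisms [4] or the small support of an empirical distribution [12]. We allow arbitrary parameters.

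We show that the right exponent is *spider width* $\kappa$. This is the maximum of $k\log(h+1)$ over families of $k$ disjoint directed paths, of $h$ vertices each, that reach the outcome without passing through one another. For every directed structure on $n$ ancestors of the outcome, we obtain the following bounds, up to factors polynomial in the input size.

| Setting | Worst-case cost | Theorem |
|---|---|---|
| Binary, districts of size at most $s$, for fixed $s\ge3$ | $2^{\Theta(\kappa)}$ | 1, 2 |
| Binary, arbitrary districts | $2^{O(\kappa\log\log(\kappa+4))}$ | 1 |
| Three states, districts of size at most 2 | $2^{\Omega(n)}$ | 3 |
| Binary, **EID** with its best order, districts of size 2 | at least $2^{n/100-\kappa/2}$ | 4 |

Theorems 2 and 3 assume the non-uniform exponential time hypothesis. The others are unconditional.

Several ingredients have antecedents. On a chain, our expansion is a probabilistic version of the decision-list form of width-two branching programs [1], [10]. Signed expansions underlie Quickscore [6]. Lemma 1 is a variant of a bound of Daligault and Thomassé [3]. Merging partial assignments that act alike across a cut is a familiar device in model counting [13].

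Section 2 fixes notation and defines spider width. Section 3 gives the algorithm, and Section 4 the lower bounds. Section 5 compares spider width with binary width and works through an example. Section 6 discusses the scope of the results.

## 2 Notation and Basic Concepts

Logarithms are to base 2. For a vertex set $C$ in an ADMG $\mathcal G$, we write $\mathcal G_C$ for the induced subgraph and $Pa(C)$ for the set of all parents of members of $C$, including those inside $C$. A *district* is a connected component of the bidirected edges. A set is *ancestral* if it contains the parents of its members.

### 2.1 Rooted Models and Their Parameters

We use the intrinsic sets and recursive factorization of [14], [5]. Every district is intrinsic. An intrinsic set $C$ has a kernel $f_C$, a *head* consisting of the childless vertices of $\mathcal G_C$, and a *tail* $Pa(C)$. It contributes one $q$ parameter for each assignment to its tail. The input lists the intrinsic sets and their parameters. If $N$ is the number of parameters and $n$ the number of vertices, then $n\le N$, and $2^{|Pa(D)|}\le N$ for every district $D$.

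We need three facts from [14, Definitions 5 and 11] and [5].

* **(R1)** $P(x)=\prod_D f_D(x_D\mid x_{Pa(D)\setminus D})$, where $D$ ranges over districts.
* **(R2)** If $K$ is ancestral in $\mathcal G_D$, then the districts $C$ of $\mathcal G_K$ are intrinsic, and the margin of $f_D$ on $K$ is the product of their kernels $f_C$. In particular, this margin depends only on the values of $K\cup Pa(K)$.
* **(R3)** If $x_C$ has $j$ ones, the generalized Möbius transform expresses $f_C(x_C\mid\cdot)$ as a signed sum of $2^j$ products of at most $|C|$ parameters. Each product can be found in time $\mathrm{poly}(N)$.

Call a graph *rooted* if all its vertices are ancestors of a vertex $Y$. The first stage of **EID** reduces an identifiable query $P(y\mid do(x))$, with a single outcome $Y$, to the marginal of $Y$ in a rooted graph. It does so just by selecting parameters [14, Lemma 5]. Conversely, every rooted instance arises in this way, by adding an unconfounded treatment as a parent of some vertex.

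We therefore study the computation of $P(Y=0)$ in a rooted ADMG with vertex set $V$ and $n\ge2$. Its directed part is denoted $\Gamma$, and $\|\Gamma\|=\sum_v2^{|Pa(v)|}$. We have $\|\Gamma\|\le N$, and $N\le\mathrm{poly}(\|\Gamma\|)$ when districts have bounded size.

### 2.2 Spider Width

**Definition 1** *A $(k,h)$-spider in $\Gamma$ is a family of $k$ disjoint directed paths of $h$ vertices each, called legs, with the following property. The last vertex of each leg, called its tip, has a child from which a directed path reaches $Y$ while avoiding all legs. The spider width $\kappa$ of $\Gamma$ is the maximum of $k\log(h+1)$ over all spiders.*

We always have $1\le\kappa<n$. A directed path has $\kappa=\log n$. If $\Gamma$ consists of $k$ paths of $h$ vertices feeding into $Y$, then $\kappa=k\log(h+1)$.

Choosing one child $\tau(v)$ for each $v\ne Y$ gives a spanning tree directed towards $Y$. Its *leaves* are the vertices outside the image of $\tau$. They form a spider with $h=1$, so there are at most $\kappa$ of them.

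## 3 An Algorithm Exponential in Spider Width

### 3.1 Segments

**Lemma 1** *In polynomial time one can find a set $S\ni Y$ with $|S|\le3\kappa$ such that every vertex outside $S$ has exactly one child, and no two vertices outside $S$ have the same child.*

*Proof:* Start with any spanning tree $\tau$. Change it at one or two vertices for as long as this increases the number of leaves. Let the final tree have $\ell\le\kappa$ leaves.

Let $S_1$ consist of the vertices $v$ with $\tau(v)=\tau(v')$ for some $v'\neq v$. The sum of $|\tau^{-1}(w)|-1$ over non-leaves $w$ is $\ell-1$, so $|S_1|\le2\ell-2$.

Let $S_2$ consist of the vertices $v\notin S_1$ having a second child $c(v)\ne\tau(v)$. Redirecting such a $v$ to $c(v)$ turns $\tau(v)$ into a leaf, so $c(v)$ must be a leaf. If $c(v)=c(v')$ for two such vertices, redirecting both loses one leaf and gains two. Hence $c$ is injective and $|S_2|\le\ell$. Take $S=S_1\cup S_2\cup\{Y\}$. □

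The edges leaving $V\setminus S$ partition $V$ into $|S|$ directed paths, each meeting $S$ only in its last vertex. We call these paths *segments*.

### 3.2 A Signed Expansion

An edge is *external* if its ends lie in different districts, and *internal* otherwise. Let $W$ be the set of vertices with an external outgoing edge. For $A\subseteq W$, define

$$t(A)=\sum_{\substack{z\in\{0,1\}^W\\ z=1\text{ outside }A}}(-1)^{\sum_{u\in A}z_u}\prod_D f_D\big(X_{D\cap(A\cup\{Y\})}=0\mid z_{Pa(D)\setminus D}\big).$$

Here the remaining variables of each district are summed out. Let $L(A)$ be the set of vertices with a directed path to $Y$ on which every edge either is internal or leaves a vertex of $A$.

**Lemma 2** *$P(Y=0)=\sum_{A\subseteq W}t(A)$. Moreover, $t(A)=0$ unless $A\subseteq L(A)$.*

*Proof:* In (R1), replace each conditioning value $x_u$ by a copy $z_u$, multiply by $\prod_{u\in W}\mathbf 1[z_u=x_u]$, and sum over $z$. For binary values,

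$$\mathbf 1[z_u=x_u]=\mathbf 1[z_u=1]+(-1)^{z_u}\mathbf 1[x_u=0].$$

Expand the product, letting $A$ record where the second term is chosen. The sum over $x$ with $x_Y=0$ now factorizes over districts, which gives the first claim.

Suppose $A\not\subseteq L(A)$, and let $u$ be the last vertex of $A\setminus L(A)$ in a topological order. By (R2), the factor of $D$ can depend on $z_u$ only if $u$ has a child in $D$ with an internal directed path to some $a\in A\cup\{Y\}$. Such an $a$ comes after $u$, so $a\in L(A)$. But then $u\in L(A)$, a contradiction. Thus no factor depends on $z_u$, and the terms with $z_u=0$ and $z_u=1$ cancel. □

For a segment $I$, list the vertices of $(I\cap W)\setminus S$ in path order as $w_1,\dots,w_{m_I}$. Suppose $t(A)\ne0$. Each $w_i$ has just one outgoing edge, which is external, so Lemma 2 shows that $w_i\in A$ exactly when $w_i\in L(A)$. Also, $L(A)$ meets $I$ in a final part of $I$. Hence there is a *cutoff* $r_I\in\{0,\dots,m_I\}$ such that

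$$w_i\in A\iff i>r_I.$$

From now on we consider only sets $A$ of this form. Each is specified by $A\cap S$ and its cutoffs.

The *level* of an integer $r\ge0$ is the least $j\ge0$ with $r+1<2^{2^j}$. A *pattern* assigns to each segment $I$ a nonempty range $R_I$ of cutoffs, of one of two kinds:

* $R_I=\{m_I\}$, in which case $I$ is *idle*;
* $R_I=\{r<m_I: r\text{ has level }j\}$, in which case $I$ and its vertices have *level* $j$.

Each vector of cutoffs belongs to exactly one pattern.

**Definition 2** *Given a pattern, delete from each segment $I$ of positive level the initial part ending at $w_{\min R_I}$. The pattern is admissible if the first remaining vertex of each such segment still has a directed path to $Y$.*

**Lemma 3** *If $t(A)\neq0$, the pattern of $A$ is admissible. In an admissible pattern, the number $k_j$ of segments of level at least $j\geq 1$ satisfies*

$$k_j\le\kappa/2^{j-1}.\tag{1}$$

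*There are $2^{O(\kappa)}$ admissible patterns, and they can be listed in time $2^{O(\kappa)}\mathrm{poly}(n)$.*

*Proof:* Suppose $t(A)\ne0$ and $I$ has positive level. Then $w_{r_I}\notin L(A)$ and $w_{r_I+1}\in L(A)$. So the deleted parts avoid $L(A)$. The first remaining vertex of $I$ reaches $w_{r_I+1}$ along $I$, and then reaches $Y$ within $L(A)$.

In an admissible pattern, each segment of level at least $j$ has a deleted part with at least $h=2^{2^{j-1}}-1$ vertices. The last $h$ vertices of these parts form a $(k_j,h)$-spider. This proves (1).

The levels therefore sum to $\sum_{j\ge1}k_j\le2\kappa$. There are at most $2^{|S|}$ choices of idle segments, and at most $2^{2\kappa+|S|}$ choices of levels for each. Lowering a level preserves admissibility. We can thus list the patterns, without knowing $\kappa$, by starting from level zero and raising one level at a time. □

Now fix an admissible pattern, the set $A\cap S$, and the values $z_{A\cap S}$. Every $u\in A\setminus S$ has one child, so $z_u$ occurs in only one district factor. For a vector $r$ of cutoffs, let

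$$g_D(r)=\sum_{z_{B}}(-1)^{\sum_{u\in B}z_u}f_D\big(X_{D\cap(A\cup\{Y\})}=0\mid z_{Pa(D)\setminus D}\big),$$

where $B=(A\setminus S)\cap(Pa(D)\setminus D)$, and $z=1$ outside $A$ as before. The contribution of our fixed choices to $P(Y=0)$ is

$$(-1)^{\sum_{u\in A\cap S}z_u}\sum_{r\in\prod_IR_I}\ \prod_Dg_D(r).\tag{2}$$

Lemmas 2 and 3 establish the soundness of the algorithm in Fig. 1.

> function **SPIDER**$(\mathfrak Q,\mathcal G,Y)$
> INPUT: a rooted ADMG $\mathcal G$ and its $q$ parameters $\mathfrak Q$.
> OUTPUT: $P(Y=0)$.
>
> 1. Find $S$ and the segments (Lemma 1).
> 2. List the admissible patterns (Lemma 3).
> 3. For each of them, each choice of $A\cap S$, and each $z_{A\cap S}$, evaluate (2) (Lemma 5).
> 4. Return the sum of these values.

Figure 1: Computing the outcome marginal without forming latent projections.

### 3.3 Complexity Analysis

**Lemma 4** *Each value $g_D(r)$ can be computed in $\mathrm{poly}(N)$ operations.*

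*Proof:* There are at most $N$ values of $z_B$. Let $H$ be the head of $D$, and let $K=(D\setminus H)\cup(H\cap(A\cup\{Y\}))$. This set is ancestral in $\mathcal G_D$, so (R2) gives its margin. We must sum that margin over at most $2^{|D\setminus H|}\le N$ assignments. Each has ones only in $D\setminus H$, so each kernel has at most $N$ terms in (R3). □

Direct summation of (2) would be too slow, because there may be many levels and each may contribute $2^{\Theta(\kappa)}$ choices. We use the fact that short ranges can distinguish only a few cutoffs within long ranges. Put

$$s=\max\Big\{4,\ \max_D\min(|D|,|Pa(D)|)\Big\}.$$

**Lemma 5** *Expression (2) can be evaluated in $2^{O(\kappa\log\log s)}\mathrm{poly}(N)$ operations.*

*Proof:* Call a vertex $w_i$ of segment $I$ *open* if $\min R_I<i\le\max R_I$. These are the vertices whose membership in $A$ varies with $r$. An open vertex has positive level, so it is not first on its segment. A segment of level $j$ has fewer than $2^{2^j}$ cutoffs and fewer than $2^{2^j}$ open vertices.

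Say that $D$ *sees* the open vertices in $D\cup Pa(D)$. The factor $g_D$ depends on $r$ only through which of these lie in $A$. An open vertex is seen by at most two districts. A district sees at most $2s$ open vertices: those in $D$ have distinct predecessors in $Pa(D)$, and those in $Pa(D)$ have distinct children in $D$.

Give $D$ the least level of a vertex it sees, or level zero if it sees none. Define

$$M_j=\sum_{r_I:\ \mathrm{level}(I)\le j}\ \ \prod_{D:\ \mathrm{level}(D)\le j}g_D(r).$$

This is a function of the cutoffs of level above $j$. Let $C_j$ be the set of open vertices of level above $j$ seen by districts of level at most $j$. Then $M_j$ depends only on $A\cap C_j$.

By (1), there are at most $\kappa2^{2^j}$ open vertices of level at most $j$. Hence $|C_j|\le4s\kappa2^{2^j}$. On a segment $I$, the set $A\cap C_j\cap I$ takes at most $1+|C_j\cap I|$ values. If $k_{j+1}=0$, the table for $M_j$ has one entry. Otherwise, by the inequality of arithmetic and geometric means, its size is at most

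$$\Big(1+\frac{|C_j|}{k_{j+1}}\Big)^{k_{j+1}}\le\big(1+4s\,2^j\,2^{2^j}\big)^{\kappa/2^j}.$$

Here we used (1) and the monotonicity of $k\mapsto(1+c/k)^k$. Let $J=\lceil\log\log s\rceil\ge1$. For $j\ge J$, the base on the right is at most $2^{5\cdot2^j}$, so the table has at most $2^{5\kappa}$ entries.

By (1), the cutoffs of any one level have at most $2^{2\kappa}$ joint values. We compute each entry of $M_J$ directly, from at most $2^{2\kappa J}$ terms. For $j>J$ we use

$$M_j=\sum_{r_I:\ \mathrm{level}(I)=j}M_{j-1}\prod_{D:\ \mathrm{level}(D)=j}g_D(r),$$

evaluated at one representative cutoff vector for each entry. This is valid because a district of level $j$ does not depend on cutoffs of lower level. Once all levels are summed, the table contains the sum in (2). □

**Theorem 1** *SPIDER computes $P(Y=0)$ in $2^{O(\kappa\log\log s)}\mathrm{poly}(N)$ operations. This is $2^{O(\kappa)}\mathrm{poly}(N)$ for districts of bounded size, and $2^{O(\kappa\log\log(\kappa+4))}\mathrm{poly}(N)$ for all ADMGs.*

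*Proof:* Line 3 considers $2^{O(\kappa)}3^{|S|}=2^{O(\kappa)}$ cases, so Lemma 5 gives the first two bounds. The last is immediate if $s\le\max(4,\kappa^2)$. Otherwise $\kappa<\sqrt s$ and $s\le\log N$, so $\kappa\log\log s=O(\log N)$. □

Every intermediate value is a signed sum of at most $2^{O(n)}$ products of at most $n$ parameters. For rational inputs, the same bounds therefore hold for bit operations, up to a polynomial in the input length.

## 4 Matching Lower Bounds

We assume the non-uniform exponential time hypothesis (ETH) in the following form: for some $\delta>0$ and all sufficiently large $m$, no Boolean circuit of size $2^{\delta m}$ decides 3-SAT on $m$ variables. By the sparsification lemma and linear-size reductions [7], [8], the same then holds, with a smaller $\delta$, for computing the independence number of an $m$-vertex graph of maximum degree three.

### 4.1 A Partition Function

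Let $F$ be such a graph, with edge set $E$. For a vertex set $B$, let $e(B)$ count the edges inside $B$. Put $\varepsilon=2^{-3m}$, $\lambda=\varepsilon^{2m}$, and

$$Z_F=\sum_{B\subseteq V(F)}\lambda^{|B|}(1+\varepsilon)^{e(B)}.$$

**Lemma 6** *$Z_F$ is an integer multiple of $\varepsilon^{2m^2+2m}$, and the independence number of $F$ can be computed from it in polynomial time.*

*Proof:* We have $Z_F=\sum_{p,j}c_{p,j}\varepsilon^{2mp+j}$, where $c_{p,j}=\sum_{|B|=p}\binom{e(B)}j$. Here $p\le m$ and $j\le|E|<2m$, and $c_{p,j}\le2^{m+3m/2}<1/\varepsilon$. So the $c_{p,j}$ are the digits of $Z_F$ in base $1/\varepsilon$. The number of independent sets of size $p$ is $\sum_j(-1)^jc_{p,j}$. □

### 4.2 Binary Variables

In the models below, hidden variables are independent binary roots, and each observed vertex has at most one hidden parent. A district is therefore a singleton or the set of children of a hidden variable. A mechanism may ignore some of its parents in $\Gamma$. Vertices whose mechanisms are not specified are fair coins.

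**Lemma 7** *Given $F$ and a $(k,h)$-spider in $\Gamma$ with $k\log(h+1)\ge12m$, one can construct in time $\mathrm{poly}(\|\Gamma\|)$ a binary model with directed part $\Gamma$, districts of size at most three, and $P(Y=1)=\gamma Z_F$. The rational $\gamma>0$ is known, and all numbers used have $\mathrm{poly}(n)$ bits.*

*Proof:* The *body* is the set of vertices that reach $Y$ while avoiding the legs. Fix a spanning tree of the body directed towards $Y$, and attach each tip to one of its children in the body.

*Short legs ($h\le15$).* Here $k\ge3m$. If $d$ tips are attached to a body vertex $w$, form $\lfloor(d+1)/2\rfloor\ge d/2$ disjoint pairs from these tips and $w$ itself. In total there are at least $k/2\ge|E|$ pairs. Assign each edge of $F$ its own pair.

For each vertex $u$ of $F$, introduce a hidden bit $U_u$ with mean $\lambda/(1+\lambda)$. In the pair assigned to $\{u,v\}$, make one member a child of $U_u$ and the other a child of $U_v$. Each hidden bit has at most three children.

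A tip with a hidden parent copies it. A body vertex is 0 if one of its parents in the body tree is 0. Otherwise it is 1 with probability $\prod(1+\varepsilon)^{U_uU_v-1}$, the product being over the edges assigned to its pairs. It can read these bits directly or from its tips. Since $Y=1$ exactly when every body vertex is 1,

$$P(Y=1)=(1+\lambda)^{-m}(1+\varepsilon)^{-|E|}Z_F.$$

*Long legs ($h\ge16$).* Let $r=\lfloor(\log h)/4\rfloor\geq 1$. Then $\log(h+1)\le8r$, so $kr\ge m$. Split $V(F)$ into $k$ groups of at most $r$ vertices. List the subsets of group $i$ as $B_i(0)=\emptyset,B_i(1),\dots,B_i(\omega_i)$. For $u$ in group $i$ and $1\le a\le\omega_i$, put

$$\Delta_u(a)=\mathbf 1[u\in B_i(a)]-\mathbf 1[u\in B_i(a-1)].$$

Leg $i$ will carry one *stop* of each rank $0,\dots,\omega_i$, together with some *sensors*. Consider an edge $\{u,v\}$ between different groups $i$ and $j$. For each $1\le a\le\omega_i$ and $1\le b\le\omega_j$, introduce a hidden fair sign $U\in\{-1,1\}$ with two children: a new sensor of rank $a$ on leg $i$, and a new sensor of rank $b$ on leg $j$. Their *gains* are

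$$\frac{1+U}2\quad\text{and}\quad\frac{1+(\theta-1)U}2,\qquad\text{where }\theta=(1+\varepsilon)^{\Delta_u(a)\Delta_v(b)}.$$

Both gains lie in $[0,1]$ and have mean $1/2$. Their product has mean $\theta/4$.

A leg needs at most $2^r+3r4^r\le16^r\le h$ stops and sensors. Place them consecutively, going backwards from the tip in increasing order of rank, with each stop placed after the sensors of its rank. Let $d_i(a)<h$ be the number of vertices of leg $i$ downstream of stop $a$. This equals $a$ plus the number of sensors of rank at most $a$ on that leg. Set

$$\beta_i(a)=2^{d_i(a)-h}\lambda^{|B_i(a)|}(1+\varepsilon)^{e(B_i(a))}\le\tfrac12.$$

Let $z$ be the value of a vertex's predecessor on its leg, taking $z=0$ for stop $\omega_i$. Stop $a$ equals 1 with probability $\beta_i(a)+z/2$. A sensor equals 1 with probability $z$ times its gain. Unrolling these recursions shows that, given the hidden signs, tip $i$ equals 1 with probability

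$$\sum_{a=0}^{\omega_i}\beta_i(a)\,2^{-a}\prod_{\text{sensors on leg }i\text{ of rank}\le a}\text{gain}.$$

Each body vertex takes the conjunction of its tree parents and attached tips, so $Y$ is the conjunction of all tips. Multiply the $k$ sums above and average over the signs.

In the term indexed by $(a_1,\dots,a_k)$, each sensor present contributes $1/2$. Each sign with both sensors present contributes a further factor $\theta$. The powers of two combine to $2^{-kh}$. For an edge $\{u,v\}$ between groups $i$ and $j$, the factors $\theta$ telescope:

$$\prod_{a\le a_i,\ b\le a_j}(1+\varepsilon)^{\Delta_u(a)\Delta_v(b)}=(1+\varepsilon)^{\mathbf 1[u\in B_i(a_i)]\,\mathbf 1[v\in B_j(a_j)]}.$$

The term is therefore $2^{-kh}\lambda^{|B|}(1+\varepsilon)^{e(B)}$, where $B=\bigcup_iB_i(a_i)$. Summing gives $P(Y=1)=2^{-kh}Z_F$. □

**Theorem 2** *Assume non-uniform ETH. There are constants $c,c'>0$ such that the following holds for every rooted DAG $\Gamma$. Suppose a Boolean circuit of size $\sigma$ computes $P(Y=0)$ from the bidirected edges and $q$ parameters, for all strictly positive binary latent variable models with directed part $\Gamma$, districts of size at most three, and rational parameters of at most $n^{c'}$ bits. Then*

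$$\sigma+\|\Gamma\|\ge2^{c\kappa}.$$

*Proof:* Fix a spider attaining $\kappa$, and let $m=\lfloor\kappa/12\rfloor$. Given $F$, build the model of Lemma 7. Mix each observed mechanism with the uniform distribution, giving the latter weight $\eta>0$. The model becomes strictly positive, and $P(Y=1)$ changes by at most $n\eta$. Choose $\eta$, with polynomially many bits, so that $n\eta<\gamma\varepsilon^{2m^2+2m}/2$. By Lemma 6, rounding still recovers $Z_F$.

Each $q$ parameter is a conditional probability in a kernel involving at most three mechanisms and one hidden bit. So all parameters have $\mathrm{poly}(n)$ bits and can be computed in time $\mathrm{poly}(\|\Gamma\|)$.

We obtain a circuit of size $\mathrm{poly}(\sigma+\|\Gamma\|)$ for the independence number of $F$. The hypothesis gives the bound for all large $\kappa$. Decreasing $c$ covers the remaining cases, since $\|\Gamma\|\ge2$. □

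An algorithm can be simulated by circuits with polynomial overhead, so Theorems 1 and 2 give a dichotomy.

**Corollary 1** *Assume non-uniform ETH, and fix a bound of at least three on district size. For any class of rooted DAGs, $P(Y=0)$ can be computed in polynomial time under every such pattern of confounding if and only if $\kappa=O(\log\|\Gamma\|)$ on the class.*

### 4.3 Three States

The $q$ parameterization extends to all finite state spaces [5]. The algorithmic improvement does not.

**Theorem 3** *If the observed variables have three states, Theorem 2 holds for computing the distribution of $Y$ with $\kappa$ replaced by $n$, even for districts of size at most two.*

*Proof:* Any spanning tree $\tau$ of $\Gamma$ contains at least $(n-3)/5$ edge-disjoint connected triples of edges. To see this, take a vertex with at least three edges upstream of it, such that no vertex further upstream has this property. Each branch entering it has at most three edges. Some of these branches together have between three and five edges, and contain a connected triple. Remove those branches and repeat until at most two edges remain.

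Each triple is a subtree with a root and three other vertices, its *members*. A vertex is a member of at most one triple. Let $m=\lfloor(n-3)/5\rfloor$, assign each vertex of $F$ its own triple, and discard the other triples. For each edge of $F$, introduce a hidden bit with mean $\varepsilon/(1+\varepsilon)$. Give it one child in the triple of each endpoint, using different members for different edges.

The observed states are $0$, $1$ and $\bot$. A vertex $w$ is generated as follows.

1. If a tree parent equals $\bot$, then $w=\bot$.
2. For each triple rooted at $w$, take the disjunction of the tree parents of $w$ that are members of it. If this is 1, set $w=\bot$ with probability $1/(1+\lambda)$, independently across triples.
3. If $w$ is still unset, it is the disjunction of its hidden parent, if any, and its tree parents that are members of the same triple as $w$. An empty disjunction is 0.

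Suppose the hidden bits equal to 1 form the edge set $E'$, and that $E'$ covers $\nu(E')$ vertices. Then $Y\ne\bot$ with probability $(\lambda/(1+\lambda))^{\nu(E')}$. Expanding $(1+\varepsilon)^{e(B)}$ in the definition of $Z_F$ gives

$$Z_F=\sum_{E'\subseteq E}\varepsilon^{|E'|}\lambda^{\nu(E')}(1+\lambda)^{m-\nu(E')}.$$

Hence $P(Y\neq\bot)=(1+\varepsilon)^{-|E|}(1+\lambda)^{-m}Z_F$. Now argue as in Theorem 2, noting that $3^{|Pa(v)|}\le\|\Gamma\|^2$. □

## 5 Comparison with Binary Width

When **EID** eliminates a vertex $X$, it passes to the latent projection on the remaining vertices. It then computes the parameters of every intrinsic set of that projection which contains a former child of $X$. The binary width $b$ is the logarithm of the largest number of parameters computed in one step, minimized over orders of eliminating $V\setminus\{Y\}$ [14, Definitions 12 and 13]. In particular, **EID** takes at least $2^b$ steps.

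### 5.1 A Lower Bound on Binary Width

**Theorem 4** *Let $\Gamma$ be any rooted DAG with an even number $n\ge8$ of vertices. Add a uniformly random perfect matching of bidirected edges. With probability at least $1-2^{1-n/40}$, the resulting ADMG has*

$$b\ge n/100-\kappa/2.$$

*Proof:* Fix a spanning tree $\tau$. For $K\subseteq V$, let $\partial K$ be the set of tree edges with exactly one end in $K$. Call $K$ *closed* if it is a union of matched pairs.

A set $K$ is determined by $\partial K$ and by whether it contains $Y$. The entropy bound for binomial sums therefore shows that at most $2^{1+0.1415n}$ sets have $|\partial K|\le n/50$. A fixed set of size $2j\in[n/3,2n/3]$ is closed with probability

$$\binom{n/2}{j}\Big/\binom n{2j}\le\binom{n/2}j^{-1}\le2^{-n/6}.$$

So, with the stated probability, every closed set of size between $n/3$ and $2n/3$ has $|\partial K|>n/50$. Assume this event.

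Consider an optimal elimination order. At any time, define *blocks* as the connected components formed by the matching and by the tree edges leaving eliminated vertices. Initially blocks have size two, and finally there is one block. Each step merges at most two blocks. Stop when a block $K$ first reaches size $n/3$. It is closed, has size less than $2n/3$, and contains the vertex $X$ just eliminated.

Let $\rho(v)$ be the first uneliminated vertex on the tree path from $v$ to $Y$, counting $v$ itself. If $u$ and $v$ are matched, then either $\rho(u)=\rho(v)$, or $\rho(u)\leftrightarrow\rho(v)$ in the current projection. A tree edge leaving an eliminated vertex has the same value of $\rho$ at both ends. Thus $\rho(K)$ lies in one district $D$ of the projection. This district contains $\rho(X)$, which was a child of $X$ before the last step. Its parameters are therefore computed in that step, and $|Pa(D)|\le b$.

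A tree edge $u\to v$ entering $K$ has $u$ uneliminated, since otherwise it would lie within a block. Hence $u$ is a parent of $\rho(v)\in D$. Different entering edges have different $u$, so at most $b$ tree edges enter $K$.

Each component of the tree restricted to $K$ has at most one outgoing edge. It also has an entering edge or contains a leaf of $\tau$. So at most $b+\kappa$ tree edges leave $K$. We conclude that $n/50<|\partial K|\le2b+\kappa$. □

### 5.2 An Example

Consider the chain $X\to V_1\to\dots\to V_n=Y$, with $V_1,\dots,V_n$ confounded in random pairs. We wish to compute $P(y\mid do(x))$. After the first stage of **EID**, there are at most $4n$ parameters, and $\kappa=\log n$. By Theorem 4, for almost every pairing, every elimination order makes **EID** compute at least $2^{n/100}/\sqrt n$ parameters in a single step.

In our expansion we may take $S=\{Y\}$. There is one segment, so at most $n$ terms $t(A)$ are nonzero. Each is a product of $n/2$ factors $g_D$, and each factor takes constant time to compute. Moving the cutoff by one changes at most two factors. By maintaining the number of zero factors and the product of the others, we obtain the effect in $O(n)$ arithmetic operations, for every pairing. By Theorem 3, allowing a third state on the same chain makes the worst case over pairings exponential.

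More generally, take $k$ chains of $h$ vertices feeding into $Y$, with districts of size at most three. The worst-case cost is $(h+1)^{\Theta(k)}$, up to polynomial factors. For all large $h$, the worst-case cost of **EID** is $2^{\Omega(kh)}$.

## 6 Discussion

For a single binary outcome and bounded districts, the worst-case exponent of **EID** can be lowered to spider width on every directed structure. Under non-uniform ETH, it cannot be lowered by more than a further constant factor. The gain uses the parameterization of [14] unchanged. It comes from avoiding intermediate latent projections, whose parameters may be exponentially more numerous than the terms needed for the final answer.

The district size three in Theorem 2 cannot be reduced to two. Let $\Gamma$ be a directed path with one extra parent attached to each vertex, so that $\kappa\ge n/2$. Fix the cutoff on the path in the expansion of Lemma 2. Each extra parent $u\in W$ contributes a three-valued variable: either $u\notin A$, or $u\in A$ with one of two values of $z_u$. This variable occurs in two district factors. If districts have size at most two, each factor involves at most two such variables. The sum is then a product of matrix products along paths and cycles, and takes polynomial time.

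Our lower bounds concern exact computation. They hold for each directed part in the worst case over bidirected edges, so a particular ADMG may be easier. For instance, a polytree without confounding can have large spider width. We have not characterized the cost for each individual ADMG. For unbounded districts, a factor of order $\log\log\kappa$ also remains between the exponents in Theorems 1 and 2.
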